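\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newcommand{\smafs}{\textsc{secure mafs}}
\newcommand{\pp}{\textsc{pp-mas}}
\newcommand{\PST}{\mathrm{PST}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\pub}{\mathrm{pub}}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Privacy and Completeness for\\
Secure MAFS, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that plan together need to know what their messages reveal about their private models. Beimel and Brafman (2018) stated that, for honest-but-curious agents and in every domain, a synchronous version of the planner \smafs\ is sound and complete and reveals only the public projection of the problem and of its search tree (PST). We give a short proof of this theorem for a corrected form of their pseudo-code. Its core is one induction, which gives soundness, privacy, and a procedure for recovering the plan. A correction is unavoidable: on a two-agent example, the printed search distinguishes two problems with the same PST, and the printed plan recovery fails. Changing one subscript repairs the search. The same proof covers every fair expansion schedule that depends only on public data, including one that produces exactly the messages of Beimel and Brafman's simulator.
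\end{abstract}

\section{Introduction}

A supplier and a carrier may need a joint plan although neither is willing to describe its internal operations. Distributed forward search \citep{NB14} suits this situation: each agent applies its own actions and tells the others which public states it has reached. However, the number and the timing of these reports can disclose facts that none of them states.

\smafs\ \citep{B15} limits this disclosure by never reporting two states that differ only in the sender's private part. It does not eliminate it. \citet{CMS20} show that an A$^*$-based version is not strongly private in general, and \citet{SFK19} measure the leakage of search-based planners. The general positive statement is due to \citet{BB18}, whom we cite as BB. It says that synchronous \smafs\ is sound, complete, and \emph{PST-indistinguishable}: its messages are determined by the public part of the problem and the tree of executable sequences of public actions. BB approach this through three intermediate algorithms and a series of simulators that attach labels to the nodes of that tree. The text available to us leaves the induction for the basic labeling simulator to the reader, and ends with a simulator for \smafs\ without a written verification. We know of no other proof.

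Our aim is a direct and complete proof. We look at the \emph{chain} of expansions through which a single agent arrives at an id. The main claim is that, given a message, any choice of one chain for each of its ids can be interleaved into a real execution. To see this, remove the last step of the sender's chain and use induction. Soundness is immediate. Privacy follows too, because an agent can then carry out a chain exactly when the chain shows up in the PST. The argument needs no intermediate algorithm, no simulator, and no correspondence between rounds and levels of the tree.

One qualification is needed. Read literally, BB's pseudo-code does not satisfy their theorem: its duplicate detection affects when states are re-expanded, and this leaks information (Claim~\ref{c:leak}). We therefore prove the theorem for the search with one subscript changed, and for two other repairs, with a corrected procedure for recovering the plan. The class of domains, the coalitions, and the permitted leakage are exactly those of BB.

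The algorithm and the privacy notion are due to \citet{B15} and BB, and so is the idea of reconstructing an agent's private states from a public history. That private components act independently once a public plan is fixed is a familiar principle in multi-agent planning \citep{TJKP16} and in decoupled search \citep{GHD15}. Our interleaving claim is a form of this principle for ids that stand for many public plans at once. The completeness argument is the usual one for forward search. What we add is the derivation of privacy from interleaving, and the correction.

Sections~\ref{s:model} and~\ref{s:privacy} recall the model and the privacy notion. Sections~\ref{s:alg}--\ref{s:main} contain the algorithm and the entire proof. Sections~\ref{s:printed} and~\ref{s:sim}, on which the proof does not depend, compare the result with BB's pseudo-code and simulator.

\section{The Model}\label{s:model}

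We use BB's privacy-preserving version of \textsc{ma-strips} \citep{BD08}. A \pp\ problem $\Pi$ has agents $\varphi_1,\dots,\varphi_n$ and finitely many propositions, each either public or private to one agent. A state is a tuple $(s,p_1,\dots,p_n)$, where $s$ assigns the public propositions and $p_i$ those of $\varphi_i$. The initial state is $(I^{\pub},I_1,\dots,I_n)$, and the goal is a condition on $s$. Every \textsc{strips} action belongs to one agent. A private action of $\varphi_i$ mentions only $\varphi_i$'s private propositions; a public action of $\varphi_i$ may also mention public ones. We write $a(s)$ for the result of applying the public effects of $a$ to $s$. A \emph{solution} is the sequence of public actions in a plan that achieves the goal. The \emph{public projection} of $\Pi$ is obtained by deleting all private propositions and actions. Public actions keep their names and owners.

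A \emph{move} of $\varphi_i$ is a possibly empty sequence of its private actions followed by one of its public actions. We write
\[
(s,p)\xrightarrow{a}(a(s),p')
\]
if a move that ends with $a$ is applicable when the public state is $s$ and $\varphi_i$'s private state is $p$, and leaves $\varphi_i$ in $p'$. A move neither reads nor changes the private state of any other agent.

An \emph{execution} is a sequence of moves applicable from the initial state. As in \citet{NB14}, every plan can be turned into an execution that has the same public actions and achieves the goal. Indeed, a private action commutes with the actions of other agents, so it can be postponed until its owner's next public action, or dropped if there is none.

\begin{definition}
The \emph{trace} of an execution lists, for each move, the pair $(s,a)$ of the public state in which it starts and its public action. The \emph{$i$-part} of a trace is the subsequence of pairs whose action belongs to $\varphi_i$. The tree of all traces, ordered by prefix, is $\PST(\Pi)$.
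\end{definition}

This is BB's tree. They obtain it from the full search tree by contracting each move to an edge, and merging siblings that have the same public action and public state.

\section{Privacy Guarantees}\label{s:privacy}

Our assumptions are those of BB. Agents follow the algorithm, but may pool what they see and have unlimited computing power. Communication is reliable and proceeds in synchronous rounds. The \emph{view} of a set of agents consists of their own inputs and all messages of the run.

\begin{definition}
A deterministic algorithm is \emph{PST-indistinguishable} if every set $T$ of agents has the same view in any two problems that agree on the public projection, on the PST, and on the inputs of $T$.
\end{definition}

We will show that the public projection and the PST determine all messages, which handles every $T$ at once. An algorithm is \emph{sound} if its output is always a solution, and \emph{complete} if it halts with an output whenever a solution exists. As in BB, there is no stopping test for unsolvable problems; the privacy guarantee includes these infinite runs.

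\section{A PST-Indistinguishable Algorithm}

We first describe the search, leaving the timing of expansions as a parameter. We then prove three claims about an arbitrary run and deduce the theorem.

\subsection{Secure MAFS}\label{s:alg}

A \emph{message} of the search is a tuple $m=(s,j_1,\dots,j_n)$ consisting of a public state $s(m)$ and one id $j_i(m)$ per agent. The \emph{root} $(I^{\pub},0,\dots,0)$ counts as sent in round $0$. When $\varphi_i$ applies to $m$ a move that ends with $a$, it files the resulting private state under
\[
\key(m,a)=\bigl(a(s(m)),\,(j_h(m))_{h\ne i}\bigr).
\]
The first time that $\varphi_i$ meets a key $\kappa$, it gives it a new positive id, $\id_i(\kappa)$, and \emph{announces} it, by sending the message obtained from $\kappa$ by inserting this id in position $i$. The set $PS_i[j]$ holds the private states filed under id $j$. Each carries a \emph{stamp}, the round in which it first entered the set.

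The sender's id in a message is new, while the other ids date from earlier rounds. So every message other than the root has a unique sender. We write $t(m)$ for the round in which $m$ is sent, and $b_i(j)$ for the round in which $\varphi_i$ issues id $j$, with $b_i(0)=0$.

Since $PS_i[j]$ can grow, a message may have to be expanded again. A \emph{schedule} specifies, for each agent $\varphi_i$, round $d$, and earlier message $m$, an integer \emph{cutoff} $\theta_{i,d}(m)<d$. In round $d$, the agent expands $m$ with those private states whose stamp is at most the cutoff. The search is given in Algorithm~\ref{a:search}. Throughout, ties are broken using fixed public orders on keys, messages, and actions.

\begin{algorithm}[ht]
\caption{\smafs\ with schedule $\theta$}\label{a:search}
\begin{algorithmic}[1]
\STATE $d\gets0$; each $\varphi_i$ sets $PS_i[0]\gets\{I_i\}$, with stamp $0$. No key has an id.
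\WHILE{no message sent so far satisfies the goal}
  \STATE $d\gets d+1$.
  \FOR{$i=1$ \TO $n$}
    \STATE $E_{i,d}\gets\emptyset$.
    \FORALL{$m$ with $t(m)<d$ and $p\in PS_i[j_i(m)]$ with stamp at most $\theta_{i,d}(m)$}
      \STATE for every move $(s(m),p)\xrightarrow{a}(s',p')$ of $\varphi_i$, add $(\key(m,a),p')$ to $E_{i,d}$.
    \ENDFOR
    \STATE let $K_{i,d}$ be the set of keys that occur in $E_{i,d}$.
    \STATE give the next unused ids, in order, to the keys of $K_{i,d}$ that have none, and announce these keys to all agents.
    \STATE for every $(\kappa,p')\in E_{i,d}$, add $p'$ to $PS_i[\id_i(\kappa)]$, with stamp $d$ if it is new there.
  \ENDFOR
\ENDWHILE
\STATE run \textbf{recover-solution} (Algorithm~\ref{a:recover}).
\end{algorithmic}
\end{algorithm}

\begin{definition}
A schedule is \emph{public} if $\theta_{i,d}$ is a fixed function of the public projection, the messages sent before round $d$, and the sets $K_{i,r}$ with $r<d$. It is \emph{fair} if, in every infinite run, each $\varphi_i$ eventually expands each message $m$ with each private state that ever enters $PS_i[j_i(m)]$.
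\end{definition}

BB's pseudo-code (their Algorithm~7) uses the same keys, ids, and messages, with the following timing. A message $m$ is expanded in round $t(m)+1$. Whenever $E_{i,d}$ contains a key with an old id $j$, every $m$ with $j_i(m)=j$ and $t(m)<d$ is put in the local queue with index
\begin{equation}\label{e:queue}
d+\bigl(t(m)-b_i(j)\bigr).
\end{equation}
The messages in queue $r$ are expanded in round $r+1$, with all private states stored by then. There are also two \emph{duplicate tests}: a pair $(m,p)$ is not expanded twice, and a pair $(\kappa,p')$ generated earlier is left out of $E_{i,d}$. Here are three ways to repair this timing.

\begin{itemize}
\item \textbf{Eager schedule.} Replace the index \eqref{e:queue} by $d$, so that every pair $(m,p)$ is expanded as early as possible. This is $\theta_{i,d}(m)=d-1$.

\item \textbf{Delay schedule.} Apply the delay in \eqref{e:queue} to each private state separately: one that joins its id $\delta$ rounds after the id was issued is first tried on $m$ in round $t(m)+\delta+1$. This is $\theta_{i,d}(m)=d-1-t(m)+b_i(j_i(m))$.

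\item \textbf{Queue schedule.} Keep \eqref{e:queue} and delete the duplicate tests. Then $\theta_{i,d}(m)=d-1$ if $t(m)=d-1$ or $m$ is in queue $d-1$, and $\theta_{i,d}(m)=-1$ otherwise.
\end{itemize}

All three are public. The first two are fair because their cutoffs tend to infinity. For these two the duplicate tests may be retained, since repeating an expansion changes no stored set, message, or cutoff. The third is fair because a private state with stamp at most $t(m)$ is tried on $m$ in round $t(m)+1$, and the arrival of any later one puts $m$ in a queue.

\subsection{Chains}

Fix a run of Algorithm~\ref{a:search} under any schedule. A chain describes a sequence of expansions by one agent, without mentioning its private states.

\begin{definition}\label{d:chain}
The empty sequence is a \emph{chain} of $\varphi_i$; it has round $0$ and \emph{leads to} id $0$. Suppose that $d$ is a round of the run, $t(m)<d$, and $c$ is a chain of $\varphi_i$ that leads to $j_i(m)$ and has round at most $\theta_{i,d}(m)$. Then for every public action $a$ of $\varphi_i$, appending $(m,a,d)$ to $c$ gives a chain with round $d$ and key $\key(m,a)$. It leads to the id of this key, if the key receives one.

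The \emph{steps} of a chain $(m_1,a_1,d_1),\dots,(m_k,a_k,d_k)$ are $(s(m_1),a_1),\dots,(s(m_k),a_k)$. The chain is \emph{feasible}, and \emph{can end in} $q_k$, if there are private states $q_0=I_i,q_1,\dots,q_k$ with
\[
(s(m_\ell),q_{\ell-1})\xrightarrow{a_\ell}\bigl(a_\ell(s(m_\ell)),q_\ell\bigr)\qquad(1\le\ell\le k).
\]
\end{definition}

The first claim just unrolls the loop of the algorithm.

\begin{claim}\label{c:unroll}
We have $(\kappa,p')\in E_{i,d}$ if and only if some feasible chain of $\varphi_i$ with round $d$ and key $\kappa$ can end in $p'$.
\end{claim}
\begin{proof}
We use induction on $d$. For $t(m)<d$, the pair $(m,p)$ is expanded in round $d$ exactly when $p$ was filed under $j_i(m)$ in some round $r\le\theta_{i,d}(m)$. By the initialization if $r=0$, and by induction otherwise, this says that a chain to which $(m,a,d)$ may be appended can end in $p$. The algorithm and Definition~\ref{d:chain} then apply the same moves to $(s(m),p)$.
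\end{proof}

In particular, every feasible chain leads to an id, and every id has a feasible chain leading to it. The next claim is the heart of the proof.

\begin{claim}[Interleaving]\label{c:merge}
Let $m$ be a message of the run. For each $i$, let $c_i$ be a feasible chain of $\varphi_i$ that leads to $j_i(m)$ and can end in $p_i$. Then there is an execution that ends in $(s(m),p_1,\dots,p_n)$ and whose trace has the steps of $c_i$ as its $i$-part, for every $i$.
\end{claim}
\begin{proof}
We use induction on the total length of the chains. If $m$ is the root, all the chains are empty, because keys receive only positive ids. The empty execution then suffices.

Otherwise, let $\varphi_i$ be the sender of $m$. Since $j_i(m)>0$, the chain $c_i$ consists of a chain $c_i'$ followed by a triple $(m',a,d)$, and $\key(m',a)$ has id $j_i(m)$. Distinct keys have distinct ids, so this is the key that $m$ announces. Thus
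\[
a(s(m'))=s(m)\qquad\text{and}\qquad j_h(m')=j_h(m)\ \text{ for all } h\ne i .
\]
Moreover, $c'_i$ leads to $j_i(m')$ and can end in some $q$ with $(s(m'),q)\xrightarrow{a}(s(m),p_i)$. Apply the induction hypothesis to $m'$, with $c_i'$ and $q$ in place of $c_i$ and $p_i$, and append this move to the resulting execution.
\end{proof}

\begin{claim}\label{c:visible}
A chain of $\varphi_i$ is feasible if and only if its steps form the $i$-part of a trace in $\PST(\Pi)$.
\end{claim}
\begin{proof}
If an execution has such a trace, then $\varphi_i$'s moves in it witness feasibility, as no other move changes $\varphi_i$'s private state. Conversely, a feasible chain leads to $j_i(m)$ for some message $m$. For each $h\ne i$ choose a feasible chain leading to $j_h(m)$, and apply Claim~\ref{c:merge}.
\end{proof}

\subsection{Soundness, Completeness, and Privacy}\label{s:main}

To recover a solution, the agents carry out the induction of Claim~\ref{c:merge}; see Algorithm~\ref{a:recover}. Each agent can compute its feasible chains from its own data. There are finitely many, since rounds increase strictly along a chain.

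\begin{algorithm}[ht]
\caption{recover-solution}\label{a:recover}
\begin{algorithmic}[1]
\STATE let $m$ be the first message of the last round that satisfies the goal.
\STATE each $\varphi_i$ chooses a shortest feasible chain $c_i$ leading to $j_i(m)$. Among these, it takes one whose sequence of (message, action) pairs, read backward, is lexicographically first.
\WHILE{$m$ is not the root}
  \STATE the sender $\varphi_i$ of $m$ removes the last triple $(m',a,d)$ from $c_i$ and sends $(m',a)$ to all agents.
  \STATE $m\gets m'$.
\ENDWHILE
\RETURN the actions sent, in reverse order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
On all \pp\ problems, Algorithm~\ref{a:search} with Algorithm~\ref{a:recover} is sound under every schedule, complete under every fair schedule, and PST-indistinguishable under every public schedule. In particular, it has all three properties under the eager, delay, and queue schedules.
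\end{theorem}
\begin{proof}
\emph{Soundness.} Algorithm~\ref{a:recover} halts and returns the public actions of the execution built in Claim~\ref{c:merge}. This execution ends in a goal state.

\emph{Completeness.} Suppose that some execution achieves the goal but the search never stops. Say that a message $m$ \emph{represents} $(s,p_1,\dots,p_n)$ if $s(m)=s$ and each $p_h$ eventually enters $PS_h[j_h(m)]$. The root represents the initial state. Let $m$ represent a state of the execution, and let the next move belong to $\varphi_i$ and end with $a$. By fairness $\varphi_i$ expands $(m,p_i)$, so its announcement of $\key(m,a)$ represents the next state. Hence some message satisfies the goal, a contradiction.

\emph{Privacy.} Consider the runs on two problems with the same public projection and PST. We show by induction on $d$ that they have the same sets $K_{i,d}$. Suppose that these sets agree before round $d$. Then so do the ids and the messages, and either both searches stop or both perform round $d$. In the latter case the cutoffs agree through round $d$, because the schedule is public. The chains with round at most $d$ are defined from these messages, ids, and cutoffs alone, so they are the same in both runs. By Claim~\ref{c:visible}, the same ones are feasible. By Claim~\ref{c:unroll}, the sets $K_{i,d}$ agree.

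Thus the two searches have the same messages and the same feasible chains. Algorithm~\ref{a:recover} uses nothing else, so its messages and output agree as well.
\end{proof}

The theorem also covers heuristic search: a schedule that selects messages by a heuristic computed from their public states is public, and it preserves completeness if it is fair.

\subsection{The Printed Pseudo-Code}\label{s:printed}

BB's printed search is the queue schedule with one difference: an old key causes messages to be queued only when it comes with a \emph{new} private state. This schedule is still fair, for the same reason as before. By Theorem~\ref{t:main}, the printed search followed by Algorithm~\ref{a:recover} is therefore sound and complete. But the schedule is not public, and privacy fails.

\begin{claim}\label{c:leak}
With the index \eqref{e:queue} and the duplicate tests both in place, the search is not PST-indistinguishable, even for two agents and no private actions.
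\end{claim}
\begin{proof}
The public propositions are $u_0,\dots,u_6,v,w,g$. Initially only $u_0$ holds, and the goal is $g$. An action $x\to y$ requires $x$, deletes it, and adds $y$. Agent $\varphi_2$ has the single action $v\to w$. Agent $\varphi_1$ has private propositions $q$ and $z$, initially false, and the actions
\begin{gather*}
u_k\to u_{k+1}\quad(0\le k\le5),\qquad u_0\to v,\qquad u_2\to v,\\
u_3\to v\ \text{ (also adds $q$)},\qquad w\to g\ \text{ (also requires $q$)}.
\end{gather*}
Call this problem $\Pi$. In $\Pi'$, the action $u_2\to v$ also adds $z$. No action reads $z$, so the problems have the same public projection, the same PST, and the same input for $\varphi_2$.

In both runs, $\varphi_1$ announces $u_k$ in round $k$ for as long as the search lasts. In round $1$ it also announces the key $(v,0)$, with some id $j$. In round $2$, agent $\varphi_2$ sends $m=(w,j,1)$. The expansion of $m$ in round $3$ yields nothing, since a private state satisfying $q$ enters $PS_1[j]$ only in round $4$. That entry puts $m$ in queue $4+(2-1)=5$.

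In $\Pi$, applying $u_2\to v$ in round $3$ gives a duplicate, which is dropped. So $m$ is next expanded in round $6$, and the search ends with that round. In $\Pi'$, the same action gives a new private state, which puts $m$ in queue $3+(2-1)=4$. So $m$ is expanded in round $5$, when $q$ is already available, and the search ends with round $5$. Hence $\varphi_2$ receives a message with state $u_6$ in $\Pi$ but not in $\Pi'$.
\end{proof}

The example also shows why plan recovery has to change. BB's procedure (their Algorithm~4) looks for the predecessor of a message in the preceding round. In $\Pi$ the goal is announced in round $6$, but its only predecessor was sent in round $2$.

\subsection{The Original Simulator}\label{s:sim}

Finally, we check that Theorem~\ref{t:main} includes the exact behavior that BB's simulator prescribes (their Algorithms~6 and~8). That simulator labels the root of the PST with the root message. If a node has label $m$, its child along an action $a$ of $\varphi_i$ is labeled with $\varphi_i$'s announcement of $\key(m,a)$. In round $d$, the simulator numbers and announces the keys that first arise on level $d$. On reaching the goal, it takes the first goal message and considers the paths to the nodes of the last level that have this label. Reading each path backward as a sequence of (parent's label, action) pairs, it sends the lexicographically first sequence. We start its id counters at $0$, as in the algorithm; BB print $1$.

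\begin{claim}
Under the delay schedule, Algorithms~\ref{a:search} and~\ref{a:recover} send exactly the messages of this simulator, and the solution returned has the fewest possible public actions.
\end{claim}
\begin{proof}
Label the PST as above, using the announcements of the real run. If a feasible chain $c$ of $\varphi_i$ has round $r$ and leads to $j$, let $\delta(c)=r-b_i(j)$. By Claim~\ref{c:unroll}, $\delta(c)\ge0$, and every id has a chain with $\delta(c)=0$. (These delays play the role of the leaf prices in decoupled search.) Give a tuple $(m;c_1,\dots,c_n)$ as in Claim~\ref{c:merge} the weight
\[
t(m)+\delta(c_1)+\dots+\delta(c_n).
\]
The delay schedule allows $(m,a,d)$ to be appended to $c_i$ exactly when $d\ge t(m)+\delta(c_i)+1$. If the new chain $c_i^+$ is feasible and $m^+$ announces its key, then $t(m^+)+\delta(c_i^+)=d$. So the step from $(m,c_i)$ to $(m^+,c_i^+)$ raises the weight by at least $1$, and by exactly $1$ for the earliest allowed $d$. This has two consequences.

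\begin{enumerate}
\item[(i)] If the run lasts at least $\ell$ rounds, each node on level $\ell$ has a label $m$ with $t(m)\le\ell$. Indeed, follow an execution with this trace, appending each move to its owner's chain at the earliest allowed round. The $k$th move uses a round at most $k$ and brings the weight to $k$.
\item[(ii)] Each message $m$ labels a node on level at most $t(m)$. Indeed, apply Claim~\ref{c:merge} to chains with $\delta=0$. The weight starts at $t(m)$ and drops by at least $1$ with each move removed.
\end{enumerate}
Hence $t(m)$ is the first level on which the label $m$ occurs. By induction on the round, the search and the simulator issue the same ids and messages. They stop at the first level $D$ that contains a goal state, if there is one.

Let $m$ be the chosen goal message, and take any path of length $D$ to a node labeled $m$. The construction in (i) splits it into feasible chains $c_i'$ leading to the ids of $m$. The chains $c_i$ chosen by Algorithm~\ref{a:recover} satisfy $|c_i|\le|c'_i|$. They interleave into a path to a node labeled $m$, which has length at least $D$. So $|c_i|=|c_i'|$ for all $i$, and the solution has the minimum length $D$. If the two paths differ, read them backward up to the first difference. Both are then at the same message, so both next pairs belong to its sender. That agent's tie-breaking rule makes the recovered path the lexicographically earlier one.
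\end{proof}

\end{document}
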